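# Iterative optimization algorithms as EM algorithms with finitely many hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic rate of mirror descent has the same form as the ratio of missing information of the Expectation Maximization (EM) algorithm. We ask whether an actual hidden variable lies behind this analogy, and how many values it must take. Near a nondegenerate minimizer in dimension $q$, every analytic algorithm whose Jacobian satisfies a simple necessary condition has exactly the iterates of an EM algorithm with the same objective and $q+1$ hidden states. This number is minimal, and the latent model is determined by its first-order terms. The proof rests on a normal form that has no resonances. On compact sets, we characterize the smooth algorithms with nondegenerate fixed points that are EM algorithms with finitely many hidden states. They include mirror descent on nonconvex objectives and mirror prox on convex ones.

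## 1 Introduction

The EM algorithm converges at a rate given by a ratio of missing information (Dempster et al., 1977). It is a proximal method for the Kullback–Leibler divergence (Chrétien and Hero, 2000), and in exponential families it is a mirror descent (Kunstner et al., 2021). Douc and Le Corff (2023) treat EM, $\alpha$-EM, mirror descent and mirror prox together, and bound their rates in terms of two matrices $\mathcal A_\star$ and $\mathcal B_\star$. They read the rate of mirror descent as an analogue of the ratio of missing information, while noting that it is not literally one. This suggests a question. Does such an algorithm coincide with EM for a finite hidden variable, and how many states are needed?

Whether surrogate methods come from missing data was asked by Meng (2000), in his discussion of Lange et al. (2000). Latent variables are known for particular algorithms, see Caron and Doucet (2012) and Asai and Gotoh (2024). Certain Bregman divergences come from exponential families (Banerjee et al., 2005).

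Two general results are closest to ours. Lê (2005) embeds compact statistical manifolds in finite simplices. This reproduces a divergence to third order, but does not reproduce the iterates. In continuous time, Brooks and Maas (2024), after Bárta et al. (2012), characterize the vector fields that are gradients of a given function for some metric, with no restriction on that metric. Here time is discrete and the geometry must come from a finite simplex.

Our contributions are the following.

- Locally, in the analytic case, the minimal number of states is exactly $q+1$, and the minimal models are classified (Theorem 1). In particular, the latent variable of an analytic EM algorithm with nonsingular missing information can be replaced by one with $q+1$ values, without changing any iterate near the limit.
- Globally, in the smooth case, we give necessary and sufficient conditions for a representation with finitely many states (Theorem 2). Several minima and saddle points are allowed.
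- The local result holds for any prescribed divergence (Theorem 3). Every algorithm covered by Theorem 1 is thus also the proximal point algorithm for the same objective, in suitable coordinates.

These results cannot be obtained by identifying surrogate functions. Even for gradient descent on a quadratic, the usual surrogate is not that of any finite latent model (Proposition 4).

Section 2 sets up the problem and Section 3 states the theorems. Sections 4 and 5 examine the assumptions on examples. Sections 6 and 7 contain the main proofs, and Section 8 discusses the limits of the results. The remaining proofs and the technical lemmas are in Appendices A and B.

**Notation.** Smooth means $C^\infty$ in a neighborhood of the set considered, and analytic means real analytic. We write $\partial$ for a gradient or a Jacobian matrix, and $\partial_i$, $\partial_{ij}$ for partial derivatives of bivariate functions. The Euclidean norm is $\|\cdot\|$, the canonical basis is $(e_i)$, and $\mathring{\mathsf E}$ is the interior of $\mathsf E$. We write $A\succ0$ when $A$ is symmetric positive-definite.

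## 2 General framework

Let $\Theta\subset\mathbb R^q$, and let $f:\Theta\to\mathbb R$ and $\mathcal M:\Theta\to\Theta$ be smooth. The algorithm is $\theta_{n+1}=\mathcal M(\theta_n)$ and its objective is $f$.

A *latent model with $N$ states* is a smooth map $k=(k_1,\dots,k_N)$ with $k_x>0$ and $\sum_xk_x=1$. Write $\ell_x:=\log k_x$ and
$$
K_k(\theta,\theta'):=\sum_xk_x(\theta)\big(\ell_x(\theta)-\ell_x(\theta')\big),\qquad I_k:=\sum_xk_x\,\partial\ell_x\,\partial\ell_x^\top .
$$
Then $\partial_2K_k(\theta,\theta)=0$ and $\partial_{22}K_k(\theta,\theta)=-\partial_{12}K_k(\theta,\theta)=I_k(\theta)$. Taking the product of latent models adds their functions $K_k$.

Regard $e^{-f(\theta)}$ as the likelihood of an observation $y$. If $f$ is bounded below, a Bernoulli observation achieves this after a constant is added to $f$. Let $k(\theta)$ be the conditional law of the hidden variable given $y$. Up to a function of $\theta$, the intermediate quantity of the EM algorithm is
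$$
\mathcal Q^k_\theta(\theta'):=f(\theta')+K_k(\theta,\theta'),
$$
and $I_k$ is the missing information.

We say that $k$ *represents* $(f,\mathcal M)$ on $\mathsf N\subset\Theta$ if, for every $\theta\in\mathsf N$, the point $\mathcal M(\theta)$ is the unique minimizer of $\mathcal Q_\theta^k$ over $\mathsf N$. The corresponding first-order condition is
$$
\partial f\circ\mathcal M+\Psi(k)=0,\qquad \Psi(k)(\theta):=\partial_2K_k(\theta,\mathcal M(\theta))=-\sum_xk_x(\theta)\,\partial\ell_x(\mathcal M(\theta)). \tag{1}
$$

**Example 1 (EM algorithm).** Here $f$ is the negative log-likelihood of a model with an arbitrary latent space, and $\mathcal M$ is its EM update.

**Example 2.1 (Mirror descent).** Let $f$ and $\Phi$ be smooth on an open convex set $\mathsf D$, with $\partial^2\Phi\succ0$ and $\partial\Phi(\mathsf D)=\mathbb R^q$. For a step size $\eta>0$, the update is defined by $\partial\Phi(\mathcal M(\theta))=\partial\Phi(\theta)-\eta\,\partial f(\theta)$.

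**Example 2.2 (Mirror prox).** With $\mathcal M$ as in Example 2.1, the update $\mathcal M^m$ is defined by $\partial\Phi(\mathcal M^m(\theta))=\partial\Phi(\theta)-\eta\,\partial f(\mathcal M(\theta))$.

## 3 Number of hidden states

The first three assumptions concern a fixed point $\theta_\star$ of $\mathcal M$.

**(H1)** $\theta_\star\in\mathring\Theta$, and the matrices $\partial^2f(\theta_\star)$ and $\partial\mathcal M(\theta_\star)$ are invertible.

**(H2)** $\partial f(\theta_\star)=0$, and there exist $\mathcal A_\star\succ0$ and $\mathcal B_\star\succ0$ such that
$$
\partial^2f(\theta_\star)=\mathcal A_\star-\mathcal B_\star,\qquad \partial\mathcal M(\theta_\star)=\mathcal A_\star^{-1}\mathcal B_\star .
$$

**(H3)** $f$ and $\mathcal M$ are analytic near $\theta_\star$, and $\partial^2f(\theta_\star)\succ0$.

**(H4)** $f(\mathcal M(\theta))<f(\theta)$ for every $\theta\in\Theta$ that is not a fixed point.

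Under (H1)–(H2) we have $\mathcal A_\star(I-\partial\mathcal M(\theta_\star))=\partial^2f(\theta_\star)$. Hence $I-\partial\mathcal M(\theta_\star)$ is invertible, and $\mathcal A_\star,\mathcal B_\star$ are unique.

**Proposition 1.** *Assume (H1). If a latent model $k$ with $N$ states represents $(f,\mathcal M)$ on a neighborhood of $\theta_\star$, then (H2) holds with $\mathcal B_\star=I_k(\theta_\star)$, and $N\geq q+1$.*

*Proof.* See Appendix A.

In any representation, $\mathcal A_\star^{-1}\mathcal B_\star$ is therefore the ratio of missing information. The lower bound on $N$ is attained.

**Theorem 1.** *Assume (H1)–(H3). Then $(f,\mathcal M)$ is represented on a neighborhood of $\theta_\star$ by an analytic latent model with $q+1$ states.*

*More precisely, let $\pi\in\mathbb R^{q+1}$ be a positive probability vector. Let $P$ be a $(q+1)\times q$ matrix whose columns each sum to zero, with $P^\top\mathrm{diag}(\pi)^{-1}P=\mathcal B_\star$. There is exactly one germ of such a model with $k(\theta_\star)=\pi$ and $\partial k(\theta_\star)=P$.*

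*Proof.* See Section 6.

A suitable $P$ exists for every $\pi$, since it is an isometry between two Euclidean spaces of dimension $q$.

**Theorem 2.** *Assume that $\Theta$ is compact and that (H1) holds at every fixed point. Then $(f,\mathcal M)$ is represented on $\Theta$ by a latent model with finitely many states if and only if (H4) holds and (H2) holds at every fixed point.*

*Proof.* See Section 7.

Theorem 1 is a case of the following normal form.

**Theorem 3.** *Assume (H1)–(H3). Let $\Gamma$ be analytic near $(0,0)\in\mathbb R^q\times\mathbb R^q$, with $\partial_2\Gamma(u,u)=0$ for all $u$ and $\partial_{22}\Gamma(0,0)=\mathcal B_\star$. There is a unique analytic germ $w(\theta)=\theta-\theta_\star+O(\|\theta-\theta_\star\|^2)$ such that, for some neighborhood $\mathsf N$ of $\theta_\star$ and all $\theta\in\mathsf N$,*
$$
\{\mathcal M(\theta)\}=\operatorname*{argmin}_{\theta'\in\mathsf N}\ f(\theta')+\Gamma\big(w(\theta),w(\theta')\big).
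$$

*Proof.* See Section 6.

The choice $\Gamma(u,u')=(u-u')^\top\mathcal B_\star(u-u')/2$ turns $\mathcal M$ into the proximal point algorithm for $f\circ w^{-1}$.

## 4 Comments on H1 and H2

Douc and Le Corff (2023) minimize a bivariate function $\mathcal Q$, and set $\mathcal A_\star=\partial_{22}\mathcal Q$ and $\mathcal B_\star=-\partial_{12}\mathcal Q$ at the limit. If the limit is interior and $\partial_2\mathcal Q_\theta(\theta)=\partial f(\theta)$, these matrices satisfy both identities in (H2). Their assumptions give $\mathcal A_\star\succ\pm\mathcal B_\star$. In that setting, Theorem 1 only adds analyticity and $\mathcal B_\star\succ0$.

Write $H:=\partial^2f(\theta_\star)$ and $R:=\partial\mathcal M(\theta_\star)$. At a critical point with $H\succ0$, (H2) is equivalent to
$$
HR\ \text{is symmetric and all eigenvalues of }R\text{ lie in }(0,1). \tag{2}
$$
Indeed, (2) gives (H2) with $\mathcal A_\star=H(I-R)^{-1}$ and $\mathcal B_\star=\mathcal A_\star R$. The converse follows by diagonalizing $\mathcal A_\star$ and $\mathcal B_\star$ simultaneously.

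**Example 1 (EM algorithm, cont.).** Under the usual conditions for differentiating under the integral, $H$ and $\mathcal B_\star$ are the observed and the missing information. If both are positive-definite at an interior limit, and $f$ and $\mathcal M$ are analytic, Theorem 1 reduces the latent space to $q+1$ points.

**Example 1.1 (The $\alpha$-EM algorithm).** At the population level, and for $\alpha<1$, the formulas of Douc and Le Corff (2023) give $H=I_Y$ and $R=I-(1-\alpha)^{-1}I_{X,Y}^{-1}I_Y$. Here $I_Y$ and $I_{X,Y}$ are the observed and complete Fisher information matrices. Assume (H3), and let $\check\rho$ be the smallest eigenvalue of $I-I_{X,Y}^{-1}I_Y$.

For $\alpha<\check\rho$, condition (2) holds, so $\alpha$-EM is locally an ordinary EM algorithm with $q+1$ states. For $\alpha>\check\rho$, the matrix $R$ has a negative eigenvalue, and identity (8) of Appendix A excludes any representation.

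**Example 2.1 (Mirror descent, cont.).** Assumption (H2) holds as soon as $\eta H\prec\partial^2\Phi(\theta_\star)$. The missing information is $\mathcal B_\star=\eta^{-1}\partial^2\Phi(\theta_\star)-H$.

For instance, take $q=1$, $f(\theta)=\theta^2/2$ and $\mathcal M(\theta)=\theta/2$. A two-state model is $k=(1\pm w)/2$, where
$$
w'(\theta)\big(w(2\theta)-w(\theta)\big)=\theta\big(1-w(\theta)^2\big),\qquad w(\theta)=\theta-\theta^3/10+\cdots .
$$

**Example 2.2 (Mirror prox, cont.).** The Jacobian of $\mathcal M^m$ at $\theta_\star$ is $I-R+R^2$. It satisfies (2) whenever $R$ does, and its eigenvalues then lie in $[3/4,1)$. The lower bound $3/4$ observed by Douc and Le Corff thus says that at least three quarters of the information is missing in every direction.

The invertibility of $\partial\mathcal M(\theta_\star)$ cannot be dispensed with by allowing $\mathcal B_\star\succeq0$.

**Proposition 2.** *Let $\theta_\star$ be an interior fixed point with $\partial^2f(\theta_\star)\succ0$ and $\partial\mathcal M(\theta_\star)=0$. If a latent model represents $(f,\mathcal M)$ near $\theta_\star$, then $\mathcal M$ is constant near $\theta_\star$.*

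*Proof.* See Appendix A.

**Example 3 (Newton's method).** By Proposition 2, Newton's method has no representation near a nondegenerate minimizer, unless it reaches that minimizer in one step.

## 5 Comments on H4

In both examples below, $\Theta=\{\theta\in\mathsf D:f(\theta)\leq c\}$ is assumed compact, and $c$ is a regular value of $f$.

**Example 2.1 (Mirror descent, cont.).** Assume that $\eta\,\partial^2f\prec\partial^2\Phi$ on $\mathsf D$ and that the critical points of $f$ are nondegenerate. The point $\mathcal M(\theta)$ is the unique minimizer of $f+\eta^{-1}D_{\Phi-\eta f}(\cdot,\theta)$, where $D_{\Phi-\eta f}\geq0$ is the Bregman divergence. This gives (H4) and $\mathcal M(\Theta)\subset\Theta$. By Theorem 2, mirror descent is an EM algorithm with finitely many states on all of $\Theta$, whether or not $f$ is convex.

**Example 2.2 (Mirror prox, cont.).** Assume that $\Phi$ is $\gamma$-strongly convex, that $f$ is convex and $\beta$-smooth with a nondegenerate minimizer, and that $\eta\leq\gamma/(2\beta)$. Write $\zeta=\mathcal M(\theta)$ and $\theta^+=\mathcal M^m(\theta)$. Subtracting the two updates gives $\|\theta^+-\zeta\|\leq\|\zeta-\theta\|/2$, and hence $\|\zeta-\theta\|/2\leq\|\theta^+-\theta\|$. The minimizer is therefore the only fixed point, and
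$$
f(\theta^+)-f(\theta)\leq\partial f(\zeta)^\top(\theta^+-\theta)+\tfrac\beta2\|\theta^+-\zeta\|^2\leq\big(\tfrac\beta2-\tfrac\gamma\eta\big)\|\theta^+-\theta\|^2 .
$$
Thus (H4) holds and Theorem 2 applies.

## 6 Proof of Theorems 1 and 3

*Proof of Theorem 1.* The matrix $P$ is a bijection from $\mathbb R^q$ onto the vectors with zero sum. Every candidate model is thus uniquely of the form $k=\pi+Pw$, with $w$ normalized as in Theorem 3. Apply that theorem to $\Gamma(u,u')=\mathrm{KL}(\pi+Pu\,\|\,\pi+Pu')$. ∎

*Proof of Theorem 3.* After a translation of $\theta$, and the same linear change of the variables $\theta$ and $u$, we may assume
$$
\theta_\star=0,\qquad\mathcal B_\star=I,\qquad\mathcal A_\star=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_q),\qquad\lambda_i>1 .
$$
Write $R=\Lambda^{-1}$. We must solve
$$
\partial f(\mathcal M(\theta))+\partial w(\mathcal M(\theta))^\top\,\partial_2\Gamma\big(w(\theta),w(\mathcal M(\theta))\big)=0. \tag{3}
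$$
This condition is necessary near $0$. It is also sufficient, because a small ball is mapped into itself by $\mathcal M$, and the function to be minimized has Hessian close to $\Lambda$ on that ball.

The linear parts of $\partial f$, $\mathcal M$ and $\partial_2\Gamma$ are $\Lambda-I$, $R$ and $(u,u')\mapsto u'-u$. Since $(\Lambda-I)R+R-I=0$, the left side of (3) is $O(\|\theta\|^2)$ for every normalized $w$.

Let $\mathcal H$ be the real Banach space of bounded holomorphic maps from the unit ball of $\mathbb C^q$ to $\mathbb C^q$ that are real at real points and are $O(\|z\|^2)$. For an analytic map $g$ with $g(0)=0$, put $g_\varepsilon(z):=g(\varepsilon z)/\varepsilon$. This depends analytically on $\varepsilon$, and $g_0$ is the linear part of $g$. With $w(\theta)=\theta+\varepsilon h(\theta/\varepsilon)$, equation (3) becomes $E(\varepsilon,h)=0$, where
$$
E(\varepsilon,h):=(\partial f)_\varepsilon\circ\mathcal M_\varepsilon+(I+\partial h\circ\mathcal M_\varepsilon)^\top(\partial_2\Gamma)_\varepsilon\big(\mathrm{id}+h,\ (\mathrm{id}+h)\circ\mathcal M_\varepsilon\big).
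$$

For small $\varepsilon$, the map $\mathcal M_\varepsilon$ sends the unit ball into a fixed ball of radius less than $1$. By Cauchy's estimates, $E$ is a $C^1$ map from a neighborhood of $(0,0)$ in $\mathbb R\times\mathcal H$ to $\mathcal H$. We have $E(0,0)=0$, and the derivative in $h$ at this point is
$$
(Lh)(z)=-h(z)+h(Rz)+\partial h(Rz)^\top(Rz-z).
$$
By Montel's theorem, the last two terms define a compact operator. The operator $L$ preserves the degree of homogeneous polynomials, so it is injective by Proposition 3 below. It is then invertible by the Fredholm alternative. The implicit function theorem gives a solution for small $\varepsilon>0$.

Suppose that two normalized solutions differ. Let $h$ be the lowest nonzero homogeneous term of their difference, of degree $m\geq2$. Comparing the terms of degree $m$ in (3) gives $Lh=0$, which contradicts Proposition 3. ∎

**Proposition 3.** *For all $\lambda_1,\dots,\lambda_q>1$ and all $m\geq2$, the operator $L$ is injective on homogeneous polynomial maps of degree $m$.*

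*Proof.* By the product rule,
$$
-(Lh)(\Lambda z)=h(\Lambda z)-\Lambda h(z)+\partial\big[z^\top(\Lambda-I)h(z)\big]. \tag{4}
$$
The homogeneous maps of degree $m$ form a direct sum, over the multi-indices $\nu$ with $|\nu|=m+1$, of the spaces of maps
$$
h(z)=\sum_{i:\,\nu_i\geq1}c_i\,z^{\nu-e_i}e_i .
$$
The right side of (4) preserves each of these spaces. Fix $\nu$ and restrict all indices to its support. The equation $Lh=0$ reads
$$
d_ic_i+\nu_is=0\quad\text{for all }i,\qquad d_i:=\lambda^{\nu-e_i}-\lambda_i,\qquad s:=\sum_j(\lambda_j-1)c_j .
$$
If all the $d_i$ are positive, then $s=-s\sum_j\nu_j(\lambda_j-1)/d_j$. Hence $s=0$ and $c=0$.

Otherwise, choose $i$ such that $\mu:=\lambda^{\nu-e_i}\leq\lambda_i$. The number $\mu$ is a product of $m\geq2$ factors larger than $1$, so it exceeds each of them. It follows that $\nu_i=1$ and that, for $j\neq i$,
$$
d_j=\lambda_i\mu/\lambda_j-\lambda_j>\lambda_i-\mu\geq0 .
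$$
Put $\sigma:=\sum_{j\neq i}\nu_j(\lambda_j-1)/d_j$. Eliminating the $c_j$ for $j\neq i$ gives $(1+\sigma)s=(\lambda_i-1)c_i$, and the $i$-th equation is $s=(\lambda_i-\mu)c_i$. Therefore
$$
\big[(\lambda_i-\mu)\sigma-(\mu-1)\big]c_i=0 .
$$
The bracket is negative, because
$$
(\lambda_i-\mu)\sigma<\sum_{j\neq i}\nu_j(\lambda_j-1)\leq\prod_{j\neq i}\lambda_j^{\nu_j}-1=\mu-1 .
$$
Thus $c_i=0$, then $s=0$, and finally $c=0$. ∎

**Remark 1.** The first two terms on the right of (4) form the homological operator of Poincaré–Dulac theory, which is singular at the resonances $d_i=0$. The gradient term removes all these singularities. This is why Theorem 1 needs no arithmetic condition on the eigenvalues, and covers maps that cannot be linearized.

## 7 Proof of Theorem 2

Necessity of (H2) is Proposition 1. Necessity of (H4) follows from
$$
f(\mathcal M(\theta))\leq\mathcal Q^k_\theta(\mathcal M(\theta))<\mathcal Q^k_\theta(\theta)=f(\theta)\qquad\text{when }\mathcal M(\theta)\neq\theta.
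$$

For the converse, we build a surrogate, approximate it by finite models, and then correct the error in (1) exactly. The following notation is also used in Appendix B.

Put $v:=\mathcal M-\mathrm{id}$ and $\delta:=\theta'-\theta$. At each fixed point both $\partial v$ and $\partial\mathcal M$ are invertible, so the set $\mathsf Z$ of fixed points in $\Theta$ is finite. Let $\Omega\subset\mathring\Theta$ be a disjoint union of compact neighborhoods of these points, each mapped diffeomorphically by $v$ onto a closed ball centered at $0$. Take it so small that $\mathcal M$ is a diffeomorphism from a neighborhood of $\Omega$ onto its image.

Let $\mathsf B$ be a closed ball whose interior contains $\Theta$. Using cutoff functions, extend $\mathcal M$ from a neighborhood of $\Theta$ to a smooth map $\mathsf B\to\mathsf B$, and choose a smooth $T:\mathsf B\to\mathsf B$ with $T\circ\mathcal M=\mathrm{id}$ on $\Omega$. All latent models below are defined on $\mathsf B$. Set
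$$
\mathcal F:=\big\{r\in C^\infty(\Omega,\mathbb R^q):\ r=0\text{ and }\partial r\,(\partial v)^{-1}\text{ is symmetric at each point of }\mathsf Z\big\}.
$$
After restriction to $\Omega$, every $\Psi(k)$ belongs to $\mathcal F$, with symmetric matrix $I_k(\theta_\star)$. By (H2), so does $-\partial f\circ\mathcal M$, with symmetric matrix $\mathcal B_\star$.

Finally, call a bivariate function $D$ *strict* if it satisfies two conditions:

- $D=\delta^\top G\delta$ for a smooth symmetric matrix field $G$ near $\Theta^2$, with $G(\theta,\theta)\succ0$ on $\Theta$;
- $D>0$ off the diagonal of $\Theta^2$.

**Step 1: a surrogate.** Lemma B.2 provides a strict $D$ and $c>0$ such that
$$
\partial f(\mathcal M(\theta))+\partial_2D(\theta,\mathcal M(\theta))=0\quad\text{near }\Theta, \tag{5}
$$
$$
f(\theta')+D(\theta,\theta')-f(\mathcal M(\theta))-D(\theta,\mathcal M(\theta))\geq c\,\|\theta'-\mathcal M(\theta)\|^2\quad\text{on }\Theta^2. \tag{6}
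$$

**Step 2: approximation.** Cover $\Theta\setminus\mathring\Omega$ by the interiors of finitely many balls $V_1,\dots,V_m$ given by Lemma B.5, with associated models $k^1,\dots,k^m$. Let $k^0$ be the model of Lemma B.4. These models will absorb the error.

They depend on a parameter $\varepsilon$ and tend to constants in $C^\infty$ as $\varepsilon\to0$. By Taylor's formula, $K_{k^j}=\delta^\top G^j\delta$ with $G^j\to0$ uniformly. Fix $\varepsilon>0$ so small that $D-\sum_{j=0}^mK_{k^j}$ is strict. By Lemma B.3 there are finite models $\bar k_n$ with
$$
K_{\bar k_n}\to D-\sum_{j=0}^mK_{k^j}\quad\text{in }C^\infty\text{ near }\Theta^2 .
$$
By (5), the residual
$$
r_n:=-\partial f\circ\mathcal M-\Psi(\bar k_n)-\sum_{j=0}^m\Psi(k^j)
$$
tends to $0$ in $C^\infty$ on a neighborhood $\mathsf U$ of $\Theta$. Its restriction to $\Omega$ belongs to $\mathcal F$.

**Step 3: exact correction.** For large $n$, Lemma B.4 gives $k^0_n\to k^0$ with $\Psi(k_n^0)=\Psi(k^0)+r_n$ on $\Omega$. The new residual $r_n':=r_n+\Psi(k^0)-\Psi(k^0_n)$ still tends to $0$, and it vanishes on $\Omega$.

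Choose smooth functions $\chi_j$ with compact support in $\mathring V_j\cap\mathsf U$ and with sum $1$ on $\Theta\setminus\mathring\Omega$. For $1\leq j\leq m$, Lemma B.5 gives $k^j_n\to k^j$ with $\Psi(k^j_n)=\Psi(k^j)+\chi_jr'_n$ on $\Theta$.

The product $k_n$ of $\bar k_n,k^0_n,\dots,k^m_n$ has finitely many states and satisfies (1) exactly on $\Theta$.

**Step 4: global minimality.** The function $\Delta_n:=K_{k_n}-D$ tends to $0$ in $C^2$ near $\Theta^2$. By (1) and (5), $\partial_2\Delta_n(\theta,\mathcal M(\theta))=0$ on $\Theta$. Use Taylor's formula when $\theta'$ is close to $\mathcal M(\theta)$, and uniform convergence otherwise. For large $n$ this gives
$$
|\Delta_n(\theta,\theta')-\Delta_n(\theta,\mathcal M(\theta))|\leq\tfrac c2\|\theta'-\mathcal M(\theta)\|^2\quad\text{on }\Theta^2. \tag{7}
$$
By (6) and (7), $\mathcal M(\theta)$ is the unique minimizer of $\mathcal Q^{k_n}_\theta$ over $\Theta$. ∎

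## 8 Discussion

### 8.1 Iterates and surrogates

Our representations preserve the objective and every iterate, but in general they must change the surrogate. The usual surrogate of gradient descent with step $1/2$ on $f(\theta)=\theta^2/2$ is $f(\theta')+(\theta-\theta')^2/2$, and no finite model produces it.

**Proposition 4.** *No latent model with finitely many states satisfies $K_k(\theta,\theta')=(\theta-\theta')^2/2$ on a nonempty open interval.*

*Proof.* See Appendix A.

The latent models are built from $\mathcal M$, so the results are structural. They do not provide a cheaper way of running the algorithm.

### 8.2 Number of states on large sets

The minimal models of Theorem 1 are in general only local.

**Proposition 5.** *Let $\Theta$ be compact, $\theta_\star\in\Theta$, and $\mathcal M$ injective. If a model with $q+1$ states represents $(f,\mathcal M)$ on $\Theta$, then some boundary point $\theta$ of $\Theta$ satisfies $f(\mathcal M(\theta))-f(\theta_\star)\leq\log(q+1)$.*

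*Proof.* See Appendix A.

For $f=\|\theta\|^2/2$ and $\mathcal M(\theta)=\theta/2$, more than $q+1$ states are thus needed on a centered ball of radius larger than $\sqrt{8\log(q+1)}$. The proof of Theorem 2 gives no bound on the number of states in terms of $q$ alone, and we do not know whether one exists.

## A Proofs

*Proof of Proposition 1.* Write $H=\partial^2f(\theta_\star)$, $R=\partial\mathcal M(\theta_\star)$ and $J=I_k(\theta_\star)\succeq0$. Since $\theta_\star$ minimizes $\mathcal Q^k_{\theta_\star}$, we have $\partial f(\theta_\star)=0$ and $H+J\succeq0$. Equation (1) holds near $\theta_\star$. Differentiating it gives, without any invertibility assumption,
$$
(H+J)R=J. \tag{8}
$$
Under (H1), $J(I-R)=HR$ is invertible. Hence $J$ and $H+J=JR^{-1}$ are invertible, and so positive-definite. This is (H2). Finally, $\sum_xk_x\partial\ell_x=0$ implies $q=\operatorname{rank}J\leq N-1$. ∎

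*Proof of Proposition 2.* By (8), $J=0$, so $\partial\ell_x(\theta_\star)=0$ for all $x$. With $\theta'=\mathcal M(\theta)$, equation (1) reads
$$
\partial f(\theta')=\sum_x\big(k_x(\theta)-k_x(\theta')\big)\partial\ell_x(\theta').
$$
As $\theta\to\theta_\star$, the right side is $o(\|\theta'-\theta_\star\|)$. The left side has norm at least $c\|\theta'-\theta_\star\|$ for some $c>0$. Hence $\theta'=\theta_\star$ for $\theta$ near $\theta_\star$. ∎

*Proof of Proposition 4.* Assume that the interval contains $0$. The hypothesis gives
$$
(k(s)-k(0))^\top(\ell(s')-\ell(0))=ss'.
$$
Fix $s_1\neq0$, put $t=(\ell(s_1)-\ell(0))/s_1$, and let $\mathsf E$ be the span of the vectors $k(s)-k(0)$. Then $t^\top(k(s)-k(0))=s$, and $\ell(s)-\ell(0)-st$ is orthogonal to $\mathsf E$. Hence $k(s)$ minimizes the strictly convex function
$$
\pi\mapsto\mathrm{KL}(\pi\,\|\,k(0))-s\,t^\top\pi
$$
over the probability vectors in $k(0)+\mathsf E$.

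This problem has a unique solution $\pi_s$ for every real $s$. The solution is positive, because $k(0)$ is positive and $x\log x$ has slope $-\infty$ at $0$. It is therefore analytic in $s$, by the implicit function theorem. The identity $t^\top(\pi_s-k(0))=s$ then extends to all of $\mathbb R$. This is impossible, since its left side is bounded. ∎

*Proof of Proposition 5.* The function $\mathcal Q^k_\theta$ depends on $\theta$ only through $k(\theta)$, so $k$ is injective. By invariance of domain, $k(\mathring\Theta)$ is open in the affine hull of the simplex.

Choose $x$ with $k_x(\theta_\star)\geq1/(q+1)$. The segment from $k(\theta_\star)$ to the vertex $e_x\notin k(\Theta)$ has a last point $k(\theta)$ in the compact set $k(\Theta)$. This $\theta$ is a boundary point. By convexity of the Kullback–Leibler divergence, $K_k(\theta,\theta_\star)\leq\log(q+1)$. We conclude with $f(\mathcal M(\theta))\leq\mathcal Q^k_\theta(\mathcal M(\theta))\leq\mathcal Q^k_\theta(\theta_\star)$. ∎

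## B Technical results

We keep the assumptions and notation of the converse part of Section 7.

We use the Nash–Moser theorem in the following form (Hamilton, 1982, Part III, Theorem 1.1.3). *A smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is open if its derivatives admit a smooth tame family of right inverses.*

We also use standard facts from Part II of that paper. The smooth functions on a compact manifold with boundary form a tame space, and tame direct summands of tame spaces are tame. In particular $\mathcal F$ is tame, being closed and of finite codimension. Nonlinear differential operators, and compositions of smooth tame maps, are smooth tame.

### B.1 Surrogates

**Lemma B.1.** *There is a tame linear map $r\mapsto S_r$ from $\mathcal F$ to the smooth symmetric matrix fields on $\mathsf B$ such that $S_rv=r$ on $\Omega$.*

*Proof.* Use $v$ as coordinates on each component of $\Omega$. Taylor's formula with integral remainder gives $r=S_0v+\sum_{i,j}v_iv_jr_{ij}$, with $S_0$ constant and symmetric. Each $r_{ij}$ depends linearly on $r$, with a loss of two derivatives. For any vector $b$,
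$$
2v_iv_j\,b=\big[v_i(be_j^\top+e_jb^\top)+v_j(be_i^\top+e_ib^\top)-(b^\top v)(e_ie_j^\top+e_je_i^\top)\big]v,
$$
and the bracket is symmetric. This defines $S_r$ on $\Omega$. Extend it to $\mathsf B$ by the linear operator of Seeley (1964), which is bounded in every $C^n$ norm. ∎

**Lemma B.2.** *There is a strict $D$ satisfying (5) and (6).*

*Proof.* Let $r=-\partial f\circ\mathcal M$. Where $v\neq0$, the symmetric matrix
$$
\frac{rv^\top+vr^\top}{\|v\|^2}-\frac{(r^\top v)\,vv^\top}{\|v\|^4}
$$
maps $v$ to $r$. Patching it with $S_r$ gives a smooth symmetric $S$ with $Sv=r$ near $\Theta$. Differentiating this identity shows that $S=\mathcal B_\star$ at each fixed point.

Near a fixed point, $\theta'\mapsto f(\theta')+\delta^\top S(\theta)\delta/2$ is strictly convex and is stationary at $\mathcal M(\theta)$. Hence, on a punctured neighborhood of $\mathsf Z$, the inequalities
$$
0<\tfrac12v^\top Sv+g\|v\|^4<f-f\circ\mathcal M \tag{9}
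$$
hold with $g=0$. Take a cutoff $\chi$ with values in $[0,1]$, equal to $0$ near $\mathsf Z$ and to $1$ outside that neighborhood. By (H4), the choice
$$
g=\chi\,\frac{f-f\circ\mathcal M-v^\top Sv}{2\|v\|^4}
$$
gives (9) on all of $\Theta\setminus\mathsf Z$. With $S,g,v$ evaluated at $\theta$, and for $\tau>0$, define
$$
D(\theta,\theta'):=\tfrac12\delta^\top S\delta+g\|\delta\|^2\big(2\|v\|^2-\|\delta\|^2\big)+\tau\|\delta\|^2\|\delta-v\|^2 .
$$
This function has the form $\delta^\top G\delta$. Its last two terms are stationary at $\delta=v$, which gives (5). Moreover, $D(\theta,\mathcal M(\theta))$ is the middle term of (9).

Strictness and (6) are preserved when $\tau$ increases. By compactness, it suffices to obtain them near each $(a,b)\in\Theta^2$ for some $\tau$. In the following cases, Hessians are taken in $\theta'$.

- If $a=b\in\mathsf Z$, the Hessians of $D$ and $f+D$ are $\mathcal B_\star$ and $\mathcal A_\star$. Taylor's formula gives both properties.
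- If $a=b\notin\mathsf Z$, the last term adds $2\tau\|v\|^2I$ to the Hessian, which gives strictness for large $\tau$. The left side of (6) is positive by (9).
- If $b=\mathcal M(a)\neq a$, the same Hessian term gives (6) for large $\tau$, and $D(a,b)>0$ by (9).
- Otherwise the coefficient of $\tau$ is positive, and both properties hold for large $\tau$. ∎

**Lemma B.3.** *If $D$ is strict, there are finite latent models $\bar k_n$ such that $K_{\bar k_n}\to D$ in $C^\infty$ on a neighborhood of $\Theta^2$.*

*Proof.* Let $\mathcal K$ be the closure in $C^\infty(\mathsf B^2)$ of the functions $K_k$. It is stable under addition.

Let $a>0$ and $u$ be smooth functions. Draw a Bernoulli variable with parameter $a(\theta)/n$ and, in case of success, $2n^3$ independent signs with mean $u(\theta)/n$. For large $n$ this is a finite latent model. Writing $\mathrm{kl}$ for the Bernoulli divergence, its function $K_k$ is
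$$
\mathrm{kl}\Big(\frac{a(\theta)}n,\frac{a(\theta')}n\Big)+2n^2a(\theta)\,\mathrm{kl}\Big(\frac12+\frac{u(\theta)}{2n},\frac12+\frac{u(\theta')}{2n}\Big).
$$
Letting $n\to\infty$ shows that $a(\theta)(u(\theta')-u(\theta))^2\in\mathcal K$.

Next let $F\in C_c^\infty(\mathbb R^{2q})$ vanish on the diagonal, and let $g_h$ be the centered Gaussian density with covariance $h^2I$. The function
$$
\int g_h(z-\theta)\big(F(z,\theta')-F(z,\theta)\big)^2\,\mathrm dz
$$
belongs to $\mathcal K$, because its Riemann sums do. As $h\to0$ it converges in $C^\infty$ to $F^2$. Thus $F^2\in\mathcal K$.

Finally, write $D=\delta^\top G\delta$. Adding $\tau(\|\delta\|^2I-\delta\delta^\top)$ to $G$ does not change $D$. For large $\tau$, it makes $G$ positive-definite at any given point of $\Theta^2$ (Finsler's lemma), and hence on all of $\Theta^2$ by compactness. Near $\Theta^2$, the function $D$ is then the sum of the squares of the coordinates of $G^{1/2}\delta$. Multiply these coordinates by a cutoff and apply the previous paragraph. ∎

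### B.2 Correction near the fixed points

Let $\mathcal P$ consist of the zero polynomial, the monomials of degrees $1$, $2$ and $3$, and the sums $\theta_i+\theta_j$ for $i<j$. Put $N=2|\mathcal P|$. For small $\varepsilon>0$, define the model
$$
k^0_{Q,\pm}:=(1\pm\varepsilon Q)/N,\qquad Q\in\mathcal P .
$$

**Lemma B.4.** *If $r_n\to0$ in $\mathcal F$, then for large $n$ there are models $k^0_n\to k^0$ in $C^\infty(\mathsf B)$ with $\Psi(k^0_n)=\Psi(k^0)+r_n$ on $\Omega$.*

*Proof.* The map $k\mapsto\Psi(k)|_\Omega\in\mathcal F$ is smooth tame, so it suffices to construct right inverses of its derivative near $k^0$. We adapt the device of Nash (1956), imposing pointwise constraints that make the linearized equation algebraic.

For a variation $a=(a_x)$ of $k$, put
$$
\varphi(p,z):=\sum_xa_x(p)\,\ell_x(z),\qquad\psi(p,z):=\sum_xa_x(p)\,\frac{k_x(z)}{k_x(p)} .
$$
The variation preserves total mass when $\psi(p,p)=0$ for all $p$. We have $\partial_2\varphi(p,p)=\partial_2\psi(p,p)$ and
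$$
(\mathrm D\Psi(k)a)(\theta)=-\partial_2\varphi(\theta,\mathcal M(\theta))-\partial_1\psi(\mathcal M(\theta),\theta). \tag{10}
$$

Let $r\in\mathcal F$. For $p\in\mathsf B$, write $p_t=p+t(T(p)-p)$ and impose
$$
\psi(p,p)=0,\quad\partial_2\psi(p,p)=0,\quad\int_0^1\partial_{22}\psi(p,p_t)\,\mathrm dt=0,\quad\int_0^1t(1-t)\,\partial_{222}\psi(p,p_t)\,\mathrm dt=0, \tag{11}
$$
$$
\int_0^1\partial_{22}\varphi\big(p,p+tv(p)\big)\,\mathrm dt=-S_r(p). \tag{12}
$$

*These conditions imply $\mathrm D\Psi(k)a=r$ on $\Omega$.* The second and third equations of (11) give $\partial_2\psi(p,T(p))=0$. For $y(t)=\psi(p,p_t)$, the trapezoidal formula
$$
y(1)-y(0)=\tfrac12\big(y'(0)+y'(1)\big)-\tfrac12\int_0^1t(1-t)\,y'''(t)\,\mathrm dt
$$
then gives $\psi(p,T(p))=0$. Differentiating this identity in $p$ yields $\partial_1\psi(p,T(p))=0$. At $p=\mathcal M(\theta)$ with $\theta\in\Omega$, this cancels the second term of (10). Since $\partial_2\varphi(\theta,\theta)=0$, equation (12) shows that the first term equals $S_rv=r$.

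*These conditions can be solved.* The left sides of (11)–(12) define a linear map $W_k(p)$ of the vector $a(p)\in\mathbb R^N$. Its target is the product of the spaces of symmetric tensors of orders $0,1,2,3$ and $2$. We claim that $W_{k^0}(p)$ is onto.

For $k=k^0$, the function $\psi(p,\cdot)$ ranges over all polynomials of degree at most $3$. On these polynomials, the four expressions in (11) form a triangular isomorphism. It remains to reach every value in (12) while keeping $\psi(p,\cdot)=0$.

Take a linear polynomial $Q(z)=e^\top z$ of $\mathcal P$, with $e\neq0$. Set $a_{Q,\pm}(p)=k^0_{Q,\pm}(p)$ and $a_{0,\pm}(p)=-1/N$, all other entries being zero. Then $\psi(p,\cdot)=0$, and
$$
\partial_{22}\varphi(p,z)=-\sum_\pm\frac{\varepsilon^2\,k^0_{Q,\pm}(p)}{(1\pm\varepsilon e^\top z)^2}\;ee^\top .
$$
The left side of (12) is thus a nonzero multiple of $ee^\top$. For $e$ among the $e_i$ and the $e_i+e_j$, these matrices span all symmetric matrices. This proves the claim.

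By compactness of $\mathsf B$, the map $W_k(p)$ remains onto for all $p$ and for all $k$ in a $C^3$ neighborhood of $k^0$. A right inverse of $\mathrm D\Psi(k)$ is therefore
$$
r\mapsto a=W_k^\top(W_kW_k^\top)^{-1}(0,0,0,0,-S_r).
$$
The entries of $W_k$ are obtained from $k$ by nonlinear differential operators and by averages along fixed smooth families of segments. These averages are linear and bounded in every $C^n$ norm. Together with Lemma B.1, this shows that the right inverse is smooth tame in $(k,r)$. The Nash–Moser theorem concludes the proof. ∎

### B.3 Correction away from the fixed points

**Lemma B.5.** *Let $p\in\Theta\setminus\mathsf Z$. There are a closed ball $V$ centered at $p$ and models $k=k^{(\varepsilon)}$ with $q+2$ states, tending to a constant in $C^\infty$ as $\varepsilon\to0$, with the following property for each $\varepsilon>0$. If vector fields $r_n$ supported in $\mathring V$ tend to $0$ in $C^\infty$, then for large $n$ there are models $k_n\to k$ in $C^\infty$ with $\Psi(k_n)=\Psi(k)+r_n$ on $\Theta$.*

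*Proof.* We have $\mathcal M(p)\neq p$ and, by (H4), $\mathcal M(\mathcal M(p))\neq p$. For a small ball $V\subset\mathring{\mathsf B}$, the compact sets $V$, $\mathcal M(V)$ and $V^-:=\Theta\cap\mathcal M^{-1}(V)$ are therefore pairwise disjoint. Choose a smooth map $u:\mathsf B\to\mathbb R^{q+2}$ such that
$$
u=0\ \text{near }V^-,\qquad u=e_{q+1}\ \text{near }V,\qquad u(\theta)=(\theta,0,0)\ \text{near }\mathcal M(V).
$$
Let $k_x$ be proportional to $\exp(\varepsilon u_x)$, and let $\pi$ be the constant value of $k$ on $V$.

For small $s\in\mathbb R^q$, there is a probability vector $\sigma(s)$, smooth in $s$, such that
$$
\sigma(0)=\pi,\qquad\sigma_i(s)=\pi_i-s_i/\varepsilon\quad(i\leq q),\qquad\prod_x\sigma_x(s)=\prod_x\pi_x .
$$
Indeed, its last two coordinates have a prescribed sum and product, and they are distinct at $s=0$.

Set $k_n=\sigma\circ r_n$ on $V$ and $k_n=k$ elsewhere. Let $\theta\in\Theta$.

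- If $\theta\in V$, the model is unchanged near $\mathcal M(\theta)$. Hence $\Psi$ changes by $-\varepsilon\sum_{i\leq q}\big(\sigma_i(r_n(\theta))-\pi_i\big)e_i=r_n(\theta)$.
- If $\theta\in V^-$, the vector $k_n(\theta)=k(\theta)$ is uniform. Then $\Psi$ only involves the gradient of $\log\prod_xk_x$, which is unchanged.
- For any other $\theta$, the model is unchanged near both $\theta$ and $\mathcal M(\theta)$. ∎
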